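# Multiple Equilibria and Stable Transitions in Binary Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Polevoy's stable transitions, the players may follow different Nash equilibria, and whoever fails to best respond would be vindicated by a best response of another such player. We ask whether having several equilibria forces a game to have stable transitions that are not equilibria, and how many. We answer this for potential games with two strategies per player that are *closed*, meaning that no profitable deviation leaves the set of transitions. In such a game, two strict equilibria force a non-equilibrium stable transition, unless some subgame is a unanimity game of at least three players. If there are no ties and at least two equilibria, then the non-equilibrium stable transitions are at least as numerous as the equilibria, and this is tight. Consequently, on graphs with an edge, they exist in every weighted max-cut game, and in every two-colour coordination game with no triangle of even-degree nodes. In the unweighted cases we find one in polynomial time. For coordination games on arbitrary graphs, we prove that deciding existence is NP-complete.

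## 1 Introduction

Two people who wish to meet may go to different places, each of which is an equilibrium. Both have erred, yet each has a reason to stay, since the other may come over. Polevoy [10] formalised such situations as *stable transitions*. Every equilibrium is a stable transition, and we call the remaining ones *proper*.

With two players, any two strict equilibria produce a proper stable transition in this way. With more players, it is unclear whether anything of the kind survives. A mixture of two equilibria may leave many players dissatisfied, and stability demands that every one of them be a single move of somebody else away from being right. We therefore ask:

> *Does multiplicity of equilibria force proper stable transitions, and how many does it force?*

For coordination games on graphs, existence is known for cycles of length at least four, forests with an edge and even cliques, while odd cliques have no proper stable transitions [10, Section 6]. We are not aware of any general existence result, or of any bound on their number.

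We work with closed potential games that have two strategies per player, defined in Section 2. Section 3 shows that, given two strict equilibria, the only obstruction to existence is a unanimity subgame. Section 4 shows that without ties, $k\ge2$ equilibria force at least $k$ proper stable transitions. Section 5 treats games on graphs, where the obstruction is a triangle of a specific kind. This extends the three known families to all triangle-free graphs with an edge and all graphs with odd degrees, among others.

Section 6 gives an algorithm and a hardness result. These also bear on the request in [10] to characterise when all stable transitions are equilibria. In our tie-free games, this happens exactly when the equilibrium is unique. With ties, the property is coNP-complete, already for unweighted coordination games. We discuss earlier work in Section 7 and conclude in Section 8. The appendix contains the deferred proofs and examples that delimit the assumptions.

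## 2 Model

We consider finite games with players $N=\{1,\dots,n\}$, profiles $S$ and utilities $u_i$. All equilibria are pure, and $\mathrm{NE}$ denotes their set. A player is **happy** at a profile if she best responds there, and **unhappy** otherwise. An equilibrium is **strict** if every unilateral deviation strictly hurts the deviator.

### 2.1 Stable Transitions

**Definition 1 ([10]).** A **transition** is a profile in which every player uses a strategy that she uses in some equilibrium. It is **stable** if for every unhappy player $i$, some other unhappy player has a best response whose adoption makes $i$ happy. The sets of transitions and of stable transitions are denoted by $T(\mathrm{NE})$ and $ST(\mathrm{NE})$.

The **proper** stable transitions are the members of $ST(\mathrm{NE})\setminus\mathrm{NE}$.

### 2.2 Binary Potential Games

A game is **binary** if $S=\{-1,+1\}^N$. We write $s^i$ for $s$ with the strategy of $i$ flipped, and $s^{ij}=(s^i)^j$. The profiles $s$ and $s^i$ are **adjacent**. Fixing the strategies of some players yields a **subgame**, whose profiles form a **face** of the cube.

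A **potential** is a function $\Phi$ such that $\Phi(s^i)-\Phi(s)$ always has the same sign as $u_i(s^i)-u_i(s)$. Thus, an ordinal potential [8] suffices. The game is **tie-free** if these differences are never zero.

**Definition 2.** A game is **closed** if no profitable unilateral deviation leads from a transition to a profile that is not a transition.

A binary game is **supermodular** if each player's gain from playing $+1$ rather than $-1$ is nondecreasing in the strategies of the others. It is **colour-symmetric** if $u_i(-s)=u_i(s)$ for all $i$ and $s$.

**Observation 1.** *A binary potential game is closed if it is supermodular or colour-symmetric. In the latter case, $T(\mathrm{NE})=S$. In any closed binary potential game, the subgame on the face $T(\mathrm{NE})$ has the same equilibria and the same stable transitions as the whole game.*

The proof is in the appendix. Passing to this subgame lets us assume in our proofs that every profile is a transition. The next criterion is then immediate from Definition 1.

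**Observation 2.** *Let $T(\mathrm{NE})=S$, and let $i\neq j$ be unhappy at $t$. Suppose that $i$ is happy at $t^j$, that $j$ is happy at $t^i$, and that no other player is unhappy at both $t^i$ and $t^j$. Then $t$ is a proper stable transition.*

## 3 Existence of Proper Stable Transitions

We first define the obstruction.

**Definition 3.** A **unanimity game** is a binary game of at least three players with two opposite profiles $a$ and $-a$ that are strict equilibria, such that the deviator is indifferent in every deviation between two other profiles.

Equivalently, the potential is constant outside $\{a,-a\}$ and larger at $a$ and $-a$. No profile is adjacent to both $a$ and $-a$, so at most one player is ever unhappy. A unanimity game therefore has no proper stable transition.

**Theorem 1.** *A closed binary potential game with two strict equilibria has a proper stable transition or a unanimity subgame.*

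The proof has three ingredients.

- **Separate the equilibria.** We choose the highest level of the potential at which two local maxima can be joined.
- **Remove the bystanders.** If two components above this level are at distance two, we let the other players improve in both at once, until nobody is unhappy in both.
- **Reorder the flips.** Otherwise, we reorder the flips on a shortest connection between components. Either some reordering dips below the level, and the dip is stable, or the interior of a whole face is flat.

Call a set of profiles **absorbing** if it contains $s^i$ whenever it contains $s$ and $\Phi(s^i)\ge\Phi(s)$. Disjoint absorbing sets have no adjacent members.

**Lemma 1.** *In a binary potential game with $T(\mathrm{NE})=S$, let $A$ and $B$ be disjoint absorbing sets. Suppose that some member of $A$ and some member of $B$ differ exactly in players $i$ and $j$. Then there is $a\in A$ with $a^{ij}\in B$ such that both $a^i$ and $a^j$ are proper stable transitions.*

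*Proof.* Among all $a\in A$ with $b=a^{ij}\in B$, choose one maximising $\Phi(a)$. The profiles $a^i$ and $a^j$ are adjacent to both sets, so they belong to neither. Their potentials are therefore smaller than both $\Phi(a)$ and $\Phi(b)$. Hence $i$ and $j$ are unhappy at $a^i$ and $a^j$, and happy at $a$ and $b$.

If another player $l$ were unhappy at both $a$ and $b$, then $a^l\in A$ and $b^l\in B$ would contradict the choice of $a$. Observation 2 now applies. ∎

A **peak** is a nonempty connected set of profiles of equal potential, such that every other profile adjacent to it has smaller potential. A strict equilibrium is a peak, so Theorem 1 follows from Observation 1 and the next statement.

**Proposition 1.** *A binary potential game with $T(\mathrm{NE})=S$ and two peaks has a proper stable transition or a unanimity subgame.*

*Proof.* Let $c$ be the largest number such that two distinct peaks are joined by a walk on which $\Phi\ge c$. Call a profile *high* if its potential exceeds $c$, and call the connected components of the high profiles *regions*. Regions are absorbing. If two regions are at distance two, Lemma 1 finishes the proof. So assume that

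$$\text{high profiles at distance at most two lie in the same region.}\tag{1}$$

The two peaks on the walk are high, since the walk has to leave each of them. They lie in different regions, by the maximality of $c$. The walk thus contains a *bridge*: a walk $s_0,\dots,s_k$ whose ends lie in different regions and whose inner profiles all have potential $c$.

Take any shortest bridge. By (1), $k\ge3$. No player flips twice in succession on it, since deleting both flips would shorten it.

Fix $1\le m\le k-1$. We claim that

$$\text{no region contains both a neighbour }u\text{ of }s_{m-1}\text{ and a neighbour }v\text{ of }s_{m+1}.\tag{2}$$

Indeed, such a region misses $s_0$ or $s_k$. If it misses $s_0$, then $m>1$, and $s_0,\dots,s_{m-1},u$ is a shorter bridge. If it misses $s_k$, then $m<k-1$, and $v,s_{m+1},\dots,s_k$ is a shorter bridge.

Let $s_m=s_{m-1}^i$ and $s_{m+1}=s_m^j$. Swapping these two flips replaces $s_m$ with $t=s_{m-1}^j$. The profile $t$ is not high, by (2) with $u=v=t$.

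Suppose that $\Phi(t)<c$. Then $i$ and $j$ are unhappy at $t$. Player $i$ is happy at $t^j=s_{m-1}$, and $j$ is happy at $t^i=s_{m+1}$, because their deviations lead to $s_m$, which has potential $c$. If another player $l$ were unhappy at both profiles, then $s_{m-1}^l$ and $s_{m+1}^l$ would be high and at distance two, contradicting (1) and (2). So $t$ is a proper stable transition, by Observation 2.

The remaining case is that $\Phi(t)=c$ for every swap in every shortest bridge. Each swap then yields another shortest bridge, and hence so does every permutation of the flips. The $k$ flipping players are distinct, since two flips of one player could be made consecutive. Every profile of the face they span, other than $s_0$ and $s_k$, is an inner profile of one of these bridges, and so has potential $c$. This face is a unanimity subgame. ∎

**Remark 1.** Whenever this proof produces a proper stable transition $t$, there are $i\ne j$ with $\Phi(t^i),\Phi(t^j)\ge c\ge\Phi(t^{ij})$.

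Since unanimity games are closed, we obtain a characterisation by forbidden subgames.

**Corollary 1.** *A binary potential game has no unanimity subgame if and only if each of its closed subgames with two strict equilibria has a proper stable transition.*

Examples 1 and 2 in the appendix show that Theorem 1 fails without a potential and without closedness, respectively.

## 4 Bounding the Number of Stable Transitions

Unanimity games have ties. Once we exclude ties, proper stable transitions are abundant.

**Theorem 2.** *In a closed tie-free binary potential game with at least two equilibria,*
$$|ST(\mathrm{NE})\setminus\mathrm{NE}|\ \ge\ |\mathrm{NE}|.$$
*For every $n\ge2$, some such game of $n$ players attains equality.*

The difficulty is that one stable transition may lie between many equilibria. We show that each of those equilibria is then associated with at least as many stable transitions.

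*Proof.* Assume $T(\mathrm{NE})=S$, by Observation 1. Say that a profile *reaches* an equilibrium if a possibly empty sequence of profitable deviations leads to it. For $x\in\mathrm{NE}$, let $A(x)$ consist of the profiles that reach $x$ and no other equilibrium, and let $B(x)$ consist of those that do not reach $x$. Both sets are nonempty, and they are absorbing because there are no ties. The sets $A(x)$ are pairwise disjoint.

Form a bipartite graph that joins an equilibrium $x$ to a proper stable transition $t$ if $t$ is adjacent to a member of $A(x)$.

*Every equilibrium has positive degree.* The cube is connected, so some profile lies outside $A(x)\cup B(x)$. Take such a profile $s$ of maximum potential. It reaches $x$ and also some equilibrium $y\neq x$. By maximality, its first step towards $x$ lands in $A(x)$, and its first step towards $y$ lands in $B(x)$. Lemma 1 now provides a neighbour of $x$.

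*Every edge $xt$ satisfies $\deg x\ge\deg t$.* Let $x=x_1,\dots,x_m$ be the neighbours of $t$, where we may assume $m\ge2$. There are distinct players $i_1,\dots,i_m$ with $t^{i_r}\in A(x_r)$. For each $r\ge2$, apply Lemma 1 to $A(x_1)$ and $A(x_r)$. It gives a pair of neighbours of $x$ that differ exactly in players $i_1$ and $i_r$.

Viewed as edges, these $m-1$ pairs form a forest. Indeed, around a cycle every player flips an even number of times, whereas only one pair flips $i_r$. The pairs therefore cover at least $m$ profiles, so $\deg x\ge m$.

Summing over the edges of the bipartite graph gives
$$|\mathrm{NE}|=\sum_{xt}\frac1{\deg x}\le\sum_{xt}\frac1{\deg t}\le|ST(\mathrm{NE})\setminus\mathrm{NE}|.$$

For equality, give everyone the utility $\prod_i s_i$. Half of the profiles are equilibria, and the other half are proper stable transitions. ∎

A unique equilibrium is the only transition of its game, so we also have the following.

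**Corollary 2.** *A closed tie-free binary potential game satisfies $ST(\mathrm{NE})=\mathrm{NE}$ if and only if its equilibrium is unique.*

Example 3 shows that excluding only unanimity subgames would not suffice for Theorem 2.

## 5 Coordination and Cut Games

**Definition 4.** A **graph game** is given by a simple graph $(N,E)$ with nonzero real edge weights $w_{ij}$. Each node picks a colour in $\{-1,+1\}$ and receives the total weight of her edges to nodes of the same colour. It is a **coordination game** [1, 10] if all weights equal $1$, and a **max-cut game** if all weights are negative.

A graph game is colour-symmetric, and the total weight $\Phi$ of the monochromatic edges is a potential. So every profile is a transition. The **margin** of $i$ is
$$\mu_i(s)=\Phi(s)-\Phi(s^i)=s_i\sum_jw_{ij}s_j,$$
where non-edges have weight zero. For $j\ne i$,
$$\mu_i(s^j)=\mu_i(s)-2w_{ij}s_is_j.\tag{3}$$

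Call a triangle **critical** if its three weights have the same absolute value and a positive product, and each of its nodes has margin zero at some profile.

**Theorem 3.** *A graph game with at least one edge and no critical triangle has a proper stable transition.*

A graph game need not have strict equilibria, so we first locate peaks.

**Lemma 2.** *In a graph game with an edge, a deterministic procedure, started at any profile, either finds a proper stable transition or follows a walk of nondecreasing potential to a peak. This peak is a face spanned by an independent set of nodes. For integer weights with $W=\sum_{ij\in E}|w_{ij}|$, the walk has length $O(nW)$, and the time is polynomial in $n$ and $W$.*

*Proof.* At the current profile $s$, let $Z$ be the set of nodes of margin zero. Apply the first relevant rule, and repeat.

1. If someone is unhappy, flip her.
2. Suppose that $i,j\in Z$ are neighbours. If $s^i$ is not an equilibrium, move to it. Otherwise, (3) gives $\mu_j(s^i)>0$, so $\Phi(s^{ij})<\Phi(s^i)=\Phi(s^j)=\Phi(s)$. Everyone is happy at $s^i$, and $j$ is happy at $s^j$. Return $s^{ij}$, which is a proper stable transition by Observation 2.
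3. Now $Z$ is independent, so its members have margin zero throughout the face $F$ that they span through $s$. Minimise the margin of each $l\notin Z$ over $F$, which is easy because it is affine there. If all the minima are positive, return the peak $F$. Otherwise, move within $F$ to a profile where some $l\notin Z$ has a nonpositive margin.

In the last case, the margin of $l$ has changed, so she has a neighbour in $Z$, and Rule 1 or 2 applies next. A move by Rule 2 is followed by Rule 1. Thus, the potential rises at least once in every three rounds. For integer weights, it can rise at most $W$ times. ∎

*Proof of Theorem 3.* Apply Lemma 2. If it returns a peak $F$, then some node has a fixed colour in $F$, because $N$ is not independent. Hence $-F$ is a second peak. By Proposition 1, it remains to show that any three players of a unanimity subgame form a critical triangle.

Let $a$ be one of its two distinguished profiles, and let $i\ne j$ be two of its players. Then $\mu_i(a)>0$ and $\mu_i(a^j)=\mu_j(a^i)=0$. By (3),
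$$2w_{ij}a_ia_j=\mu_i(a)=\mu_j(a)>0.$$
So the weights among any three players have equal absolute values. Multiplying the three identities shows that their product is positive. ∎

In a coordination game, only a node of even degree can have margin zero. In a max-cut game, every triangle has a negative product.

**Corollary 3.** *On a graph with at least one edge, a proper stable transition exists in*

1. *the coordination game, if no triangle consists of three nodes of even degree;*
2. *every max-cut game;*
3. *every graph game, if the graph is triangle-free.*

Part 1 includes the cycles, forests and even cliques of [10]. When all the degrees are odd, the coordination game is tie-free, and Theorem 2 applies as well.

Our proof also bounds efficiency. The *cutwidth* $\mathrm{cw}$ of a graph is the least number such that, in some order of the nodes, at most $\mathrm{cw}$ edges leave each initial segment.

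**Proposition 2.** *A coordination game with no isolated nodes and no triangle of even-degree nodes has a proper stable transition with at most $\mathrm{cw}+2$ bichromatic edges. Its social welfare is thus at least $1-(\mathrm{cw}+2)/|E|$ times the optimum. The bound is tight for cycles of length at least four.*

The short proof is in the appendix.

## 6 Algorithms and Complexity

### 6.1 Finding a Proper Stable Transition

The proof of Proposition 1 optimises over exponentially many walks, but it uses optimality only locally. This yields the following theorem, proved in the appendix.

**Theorem 4.** *Given a graph game with at least one edge and with integer weights of total absolute value $W$, one can find a proper stable transition or a critical triangle in time polynomial in $n$ and $W$.*

### 6.2 Deciding Existence

A critical triangle does not by itself rule out proper stable transitions. We now show that no efficiently checkable condition is both necessary and sufficient, unless $\mathrm P=\mathrm{NP}$.

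**Theorem 5.** *Deciding whether the two-colour coordination game on a given graph has a proper stable transition is NP-complete.*

Let $H(v)$ be the sum of the colours of $v$ and her neighbours, so that $\mu_v=s_vH(v)-1$. By (3), another node's flip raises this margin only if that node is a neighbour of the opposite colour, and then it raises it by $2$. Every stable transition therefore has two properties.

- **(F1)** If $|H(v)|\ge2$, then $v$ has the colour $\operatorname{sign}H(v)$ and is happy.
- **(F2)** Every unhappy node has an unhappy neighbour of the opposite colour.

We need a gadget that can take either colour but cannot be stably split. We enforce this through divisibility by three.

For an even $r\ge0$, a **switch** consists of four disjoint cliques of sizes
$$|C|=6r+15,\qquad|P|=|Q|=2r+5,\qquad|D|=3r+8,$$
together with all the edges between $C\cup D$ and $P\cup Q$. An outside node is **attached** to the switch if it is joined to all of $P\cup Q\cup D$. We allow an even number of attached nodes, at most $r$, and no other edges leaving the switch.

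**Lemma 3.** *In a stable transition, every switch is monochromatic. In any profile, all the nodes of a monochromatic switch are happy.*

*Proof.* Let $c,p,q,d$ be the colour sums of the four cliques, and let $e$ be that of the attached nodes. The function $H$ is constant on each clique, with values
$$H_C=c+p+q,\quad H_P=c+p+d+e,\quad H_Q=c+q+d+e,\quad H_D=p+q+d+e.$$
The first value is odd, and the other three are even.

Suppose that $C$ is monochromatic, say of colour $+1$. Then $H_P,H_Q\ge|C|-|P|-|D|-r=2$, so $P$ and $Q$ have colour $+1$, by (F1). Hence $H_D\ge2|P|-|D|-r=2$, and $D$ has colour $+1$ too. The same inequalities, together with $H_C\ge2$, prove the second assertion.

Suppose that $C$ contains both colours. By (F1), $H_C=\pm1$. Its nodes of colour $-H_C$ are unhappy, and its other nodes are happy. By (F2), one of $P$ and $Q$, say $P$, contains an unhappy node. By (F1) and parity, $H_P=0$, so $d+e=q-H_C$.

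It follows that $|d|\le|Q|+1+r<|D|$. Thus $D$ contains both colours, and $H_D=0$. These two equations give
$$p=H_C-2q,\qquad H_Q=q-p=3q-H_C\ne0.$$
As $H_Q$ is even, (F1) makes $Q$ monochromatic. Then $|p|\ge2|Q|-1>|P|$, a contradiction. ∎

*Proof of Theorem 5.* Every profile is a transition, and stability can be checked directly, so the problem is in NP.

We reduce from the NP-complete problem of two-colouring a 3-uniform hypergraph with no monochromatic triple [7]. Let its vertex set be $X$. List every triple twice, so that the length $m$ of the list and the number $o_x$ of listed triples containing each vertex $x$ are even. Put $M=2m+2$ and $r=3m+2$.

Create a switch for each $x\in X$, a switch $z$, and $|X|+1$ spare switches. Add the following nodes, called *gates*:

- for each listed triple and each pair $\{x,y\}$ in it, a gate attached to $x$, $y$ and $z$;
- for each $x\in X$, another $M-o_x$ gates attached to $x$ alone;
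- two gates attached to $z$ alone;
- for each spare switch, $M$ gates attached to it alone.

The three kinds of switches have $M+o_x$, $3m+2$ and $M$ attached nodes, respectively. These numbers are even and at most $r$. Finally, add a node $u$ joined to all the gates, and a node $v$ joined only to $u$. The graph has polynomial size.

Suppose that all the switches are monochromatic, and write $\sigma_y$ for the colour of switch $y$. Each gate sees $7r+18$ nodes from each of its one or three switches, and otherwise only $u$. So at a gate $|H|\ge2$, with the sign of the majority of its switches.

If every gate takes that colour, the three gates of a triple $\{x,y,y'\}$ have colour sum $\sigma_x+\sigma_y+\sigma_{y'}$ when the triple is monochromatic. Otherwise, their sum is this number plus $2\sigma_z$. With $b$ monochromatic listed triples, the colours of all the gates therefore sum to
$$h=M\sum_{\text{switches }y}\sigma_y-2b\,\sigma_z.\tag{4}$$
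This number is even. Since $2b<M$, it vanishes exactly when $b=0$ and $\sum_y\sigma_y=0$.

Consider a proper stable transition. By Lemma 3 and (F1), formula (4) holds, and only $u$ and $v$ can be unhappy. By (F2), both are unhappy and have opposite colours. Thus $H(u)=h$, and (F1) gives $h=0$. So no triple is monochromatic.

Conversely, colour the switches of $X$ so that no triple is monochromatic. Colour $z$ arbitrarily, and choose the spare colours so that $\sum_y\sigma_y=0$. Let the gates follow their majorities, and give $u$ and $v$ opposite colours. Both have margin $-1$, each becomes happy when the other flips, and everyone else is happy. This is a proper stable transition. ∎

## 7 Background

Stable transitions, and the existence results for cycles, forests and cliques, are due to Polevoy [10]. Arigapudi, Heller and Schreiber [2] study persistent miscoordination in a different sense, namely as a stable state of population dynamics.

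The closest mathematical precedents concern fitness landscapes. Poelwijk et al. [9] showed that two peaks in a landscape without ties force *reciprocal sign epistasis*: a square with two opposite corners higher than the other two. Our choice of the level $c$ follows their best-path idea. Saona, Kondrashov and Khudiakova [12] and Riehl et al. [11] proved that $k$ peaks force $k-1$ such squares.

Such a square constrains only two players, whereas stability constrains all of them. Moreover, many squares can share their low corners, so counting squares does not give Theorem 2. Proposition 1 also identifies what can take the place of a square when ties are allowed. Theorem 2 can be viewed as a pure-strategy counterpart of the result of Gül, Pearce and Stacchetti [5], by which a generic game with $k$ pure equilibria has at least $k-1$ mixed ones.

Choosing a last profile that can still reach two outcomes, as we do in Section 4, is the bivalence idea of Fischer, Lynch and Paterson [4]. The summation of reciprocal degrees there is a standard device.

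Non-monochromatic equilibria of coordination games are known as satisfactory partitions, and deciding their existence is NP-complete [3]. Stiebitz [13] and Kaneko [6] obtained partitions under degree constraints, the latter for triangle-free graphs. These results bound the margin of each node. They do not require an unhappy node to exist, or to have an unhappy opposite neighbour.

## 8 Conclusions and Future Work

In closed binary potential games, a game with several strict equilibria can avoid proper stable transitions only by containing a unanimity subgame, which requires exact ties. Without ties, either the equilibrium is unique or at least half of the stable transitions are not equilibria. With ties, existence becomes NP-complete, even for coordination games.

Two questions remain. First, we do not know whether closed tie-free potential games with more strategies and several equilibria always have a proper stable transition. Example 4 shows that supermodularity no longer suffices there. Second, the algorithm of Theorem 4 is only pseudo-polynomial, and the complexity for weights given in binary is open.

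## A Omitted Proofs and Examples

*Proof of Observation 1.* A maximiser of the potential is an equilibrium, so $\mathrm{NE}\neq\emptyset$. Call a player *frozen* if she has the same strategy in all equilibria. Then $T(\mathrm{NE})$ is the face obtained by fixing the frozen players, and closedness means that they are happy throughout it. In that case, the unhappy players at each transition are the same in the game and in the subgame, which proves the last assertion.

In a colour-symmetric game, $-s$ is an equilibrium whenever $s$ is, so nobody is frozen.

A finite supermodular game has a greatest and a least equilibrium [14], and all the transitions lie between them. A player frozen at $-1$ is happy at the greatest equilibrium, and hence at every profile below it. The case of $+1$ is symmetric. ∎

*Proof of Proposition 2.* Both monochromatic profiles are strict equilibria. Flipping the nodes in an optimal order shows that $c\ge|E|-\mathrm{cw}$ in the proof of Proposition 1. There is no unanimity subgame, by the proof of Theorem 3. So Remark 1 and (3) give a proper stable transition $t$ with
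$$\Phi(t)\ge\Phi(t^i)+\Phi(t^j)-\Phi(t^{ij})-2\ge c-2.$$
The social welfare is $2\Phi$, and its optimum is $2|E|$.

A cycle has cutwidth two. By (F2), a proper stable transition has two adjacent unhappy nodes, and thus at least three bichromatic edges. Their number on a cycle is even, so it is at least four. ∎

*Proof of Theorem 4.* The *label* of a profile is the peak that Lemma 2 returns from it. We compute labels as needed, and stop if any call returns a proper stable transition. Labels are faces, so they are easy to compare.

We maintain a walk of length $O(nW)$ between two distinct peaks, initially a shortest walk from some label $F$ to $-F$. During a *phase*, $c$ denotes the minimum potential on this walk, and *high* means of potential above $c$. Two events finish a phase.

**(a) We meet adjacent high profiles with different labels.** Joining their walks from Lemma 2 gives a new walk between distinct peaks, with a larger minimum. We start the next phase with it. There are thus at most $W+1$ phases.

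**(b) We meet high profiles $a,b$ at distance two with different labels.** If a profile between them is high, event (a) occurs. Otherwise, if nobody is unhappy at both $a$ and $b$, Observation 2 gives a proper stable transition. In the remaining case, flip such a player in both profiles. If a label changes, event (a) occurs, and if not, we repeat with the new pair. The potential of $a$ rises each time, so there are at most $W$ repetitions.

Define bridges as in Proposition 1, with labels in place of regions. The ends of our walk are high and have different labels. So unless (a) or (b) occurs, the walk contains a bridge of length at least three. If two consecutive flips of a bridge coincide, we shorten it.

A swap of two distinct consecutive flips is examined as in Proposition 1, by inspecting $t$ and at most one pair $s_{m-1}^l,s_{m+1}^l$. Each use of (1) either is valid or triggers (b). Each violation of (2) gives a shorter bridge or triggers (a). Therefore, in polynomial time, we finish the phase, find a proper stable transition, shorten the bridge, or confirm that the swap yields another bridge.

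Use five swaps to run through the six orders of the first three flips, starting afresh whenever the bridge shortens. A bridge of length at most two finishes the phase, so there are $O(nW)$ restarts.

If all the orders yield bridges with no shortening, then the three players are distinct, and the six profiles strictly between $s_0$ and $s_3$ have potential $c$. Since $\Phi$ has degree two, its alternating sum over this face vanishes:
$$\Phi(s_0)-3c+3c-\Phi(s_3)=0.$$
Hence $\Phi(s_3)=\Phi(s_0)>c$. The face is a unanimity subgame, and its players form a critical triangle, by the proof of Theorem 3. ∎

We finish with the examples that delimit our assumptions.

**Example 1 (no potential).** Each of three players on a directed cycle receives $1$ for matching her predecessor, and $0$ otherwise. The game is tie-free, its equilibria are the two constant profiles, and every profile is a transition. At any other profile, the player in the minority is unhappy. Her predecessor, the only player who affects her, is happy. So there is no proper stable transition.

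**Example 2 (not closed).** Among five players, let $k$ count those of the first four who play $+1$. The common utility is $(k-2)^2$ if player 5 plays $-1$. If she plays $+1$, add $1/2$ when $1\le k\le3$, and subtract $1/2$ otherwise.

This game is tie-free. Its two equilibria have $k\in\{0,4\}$ and $s_5=-1$, so every transition has $s_5=-1$. For $k=2$, player 5 is unhappy and remains so after any other player's flip. For $k\in\{1,3\}$, only she and the minority player are unhappy, and her flip does not help the latter. So there is no proper stable transition.

**Example 3 (counting with ties).** Split $2m$ players into $m\ge2$ pairs. The common utility is $1$ if the players choosing $+1$ form exactly one of the pairs, $-1$ if nobody chooses $+1$, and $0$ otherwise. There are $m$ strict equilibria, and every profile is a transition.

A unanimity subgame would be spanned by two strict equilibria. Such a face contains the profile of utility $-1$, so there is no unanimity subgame. Yet only that profile has two unhappy players, so there is just one proper stable transition.

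**Example 4 (three strategies).** Three players choose from $\{0,1,3\}$, with utilities $s_i\sum_{j\ne i}s_j-\gamma(s_i)$, where $\gamma(0)=0$, $\gamma(1)=5/2$ and $\gamma(3)=19/2$. This is a tie-free supermodular potential game. The best response is $0$, $1$ or $3$ according as the others' sum is below, equal to or above $3$. The equilibria are $(0,0,0)$ and $(3,3,3)$.

Up to order, the other transitions are $(0,0,3)$ and $(0,3,3)$. In both, a majority player best responds by moving to $1$, which leaves the minority player unhappy. So there is no proper stable transition.
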